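# Sharp limits on energy sharing between two battery-equipped generators over a capacity-limited link

Claude

*Autonomous unpublished manuscript*

## Abstract

Renewable generators that are bundled with batteries can become more reliable by exchanging energy. Deulkar and Nair characterized the efficient arrangements between two such bundles, within a family of mechanisms that move energy only when a battery is empty or full. We determine how much more can be guaranteed by arbitrary policies. The batteries and the link are lossless, net generation rates lie in $[-R,R]$, the link has capacity $c\in(0,R)$, and the smaller battery has capacity $B$. The benefit of a policy is the reduction in total loss of load rate relative to standalone operation. Given an exact forecast of the next $\tau\ge0$ time units, the largest fraction of the clairvoyant benefit that can be guaranteed is exactly
$$\gamma=\min\left\{1,\ \frac{2c}{R+c}\left(1+\frac{(R-c)\tau}{B}\right)\right\}.$$
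An explicit policy attains this fraction on every sample path, and a family of Markov models shows that knowing the input statistics does not improve it. In contrast, the guarantee of mechanisms that wait for an empty or full battery is zero for every $c<R$. For symmetric agents, $\gamma$ is also the exact guarantee for the egalitarian benefit. For general agents, no finite forecast yields a positive guarantee if neither agent may be harmed.

## 1 Introduction

A renewable generator that has committed to a supply profile uses a battery to ride out fluctuations in its output. Two such generators (or agents) can do better together, since one may hold energy while the other is short. Deulkar and Nair [1] studied this over a link of capacity $c$. In their mechanism, an agent covers the other's deficit up to an agreed rate once the other's battery is empty, and passes on its overflow once its own battery is full. They showed that mutually beneficial rates exist, identified the Pareto-optimal rates, and proved that maximal rates minimize the total loss of load within this family.

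We ask how much is lost by restricting attention to this family, and how much any policy could recover. Let $R$ bound the magnitude of each agent's net generation. If $c\ge R$, maximal sharing makes the two batteries act as one, and the total loss cannot be reduced (compare [2, Proposition 3]). If $c<R$, a deficit may arrive too fast to be served over the link. Energy then has to be moved in advance, at the risk of moving it the wrong way.

Following [1], we measure benefit by the reduction in loss of load rate relative to standalone operation. Our benchmark is a clairvoyant operator with the same batteries and link. For two agents with lossless equipment and $0<c<R$, we obtain the following exact worst-case fractions of the clairvoyant total benefit. Here $B$ is the smaller battery capacity, and forecasts are exact.

| Class of policies | Best guarantee |
|---|---|
| Transfer only to an empty battery or from a full one, with any forecast | $0$ |
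| Unrestricted, no forecast | $\dfrac{2c}{R+c}$ |
| Unrestricted, forecast horizon $\tau\le B/(2c)$ | $\dfrac{2c}{R+c}\left(1+\dfrac{(R-c)\tau}{B}\right)$ |
| Unrestricted, forecast horizon $\tau\ge B/(2c)$ | $1$ |

The first row covers every configuration of [1]. Thus, with a link rated at 99% of the peak net generation, all these configurations can be almost worthless, whereas a policy that uses neither forecasts nor statistics always secures over 99.4% of the clairvoyant benefit. To secure all of it, it is necessary and sufficient to see ahead for as long as the link takes to move half of the smaller battery.

After discussing earlier work, we set up the model in Section 2. Section 3 constructs the policy. Section 4 gives the matching examples and their consequences for bargaining. Section 5 evaluates the bounds for the parameters used in [1], and Section 6 lists open questions.

### Related literature

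One line of work concerns cooperation between sites with storage. Apart from [1], the closest paper is that of Chia, Sun and Zhang [2], who consider two stores joined by a line with no capacity limit. They show that greedy operation is optimal when the line is lossless, and compare it numerically with the offline optimum otherwise. Lakshminarayana, Quek and Poor [3] allow bounded exchanges and obtain an additive cost gap that shrinks with battery size. Chadha, Kulkarni and Nair [4] prove that fairness can be arbitrarily costly for a single shared battery. Our Theorem 4 is in that spirit, with a different constraint and benchmark.

A second line concerns the value of foresight for rate-limited stores that serve a common demand. Zachary et al. [5] present a non-anticipatory policy that is optimal for pure discharge, and an example in which charging one store from another helps. Li et al. [6] study the extra procurement cost caused by causality. The distinction between reactive and proactive transfers is also standard in inventory theory [7]. It is therefore known that advance transfers can help. To our knowledge, the exact guarantees in the table are new.

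Our construction borrows three ideas. Staying between two envelopes derived from the offline problem appears in Lin et al. [8]. Following their midpoint is a one-dimensional relative of the Steiner point method for chasing convex bodies [9, 10]. The maximum of cones in Lemma 3 is modeled on McShane's extension formula [11].

## 2 Model and Preliminaries

We write $[x]_+=\max(x,0)$ and $[x]_-=\max(-x,0)$, and denote by $-i$ the agent other than $i$. Throughout, we fix battery capacities $B_1,B_2>0$, initial charges, and rates $0<c<R$. We set $B=\min(B_1,B_2)$.

### 2.1 Standalone setting

An *input* is a function $r=(r_1,r_2):[0,\infty)\to[-R,R]^2$ that is right-continuous and piecewise constant, with finitely many jumps in any bounded interval. Here $r_i$ is the generation minus the demand of Agent $i$. In a *Markov model*, $r(t)$ is a function of an irreducible continuous-time Markov chain $X(t)$ on a finite state space, as in [1].

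In standalone operation, the level $b_i$ of battery $i$ changes at rate $r_i$, with two exceptions. A deficit is lost when the battery is empty, and a surplus is spilled when it is full.

### 2.2 Sharing policies

A *schedule* specifies measurable rates of transfer $u$ (from Agent 1 to Agent 2), lost load $\lambda_i$, and spill $\omega_i$, such that
$$
\begin{gathered}
\dot b_1=r_1-u+\lambda_1-\omega_1,\qquad \dot b_2=r_2+u+\lambda_2-\omega_2,\\
0\le b_i\le B_i,\qquad 0\le\lambda_i\le[r_i]_-,\qquad \omega_i\ge0,
\end{gathered}\tag{1}
$$
and $|u|\le c$. A schedule may shed load in order to keep energy in reserve. A *relaxed schedule* satisfies (1) but may violate $|u|\le c$. We write
$$\lambda=\lambda_1+\lambda_2,\qquad \ell_i(t)=\int_0^t\lambda_i(s)\,ds,\qquad \ell=\ell_1+\ell_2.$$

A *policy with horizon $\tau$* produces a schedule whose restriction to $[0,t]$ is determined by the input on $[0,t+\tau]$, for every $t$. It may use independent randomness. In a Markov model, it may also know the model and observe $X$ on $[0,t+\tau]$. A policy is *clairvoyant* if $\tau=\infty$.

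**Definition.** A policy is *reactive* if, at almost every time, energy flows from Agent $i$ to Agent $-i$ only when $b_{-i}=0$ or $b_i=B_i$.

Every configuration $(c_1,c_2)$ of [1] is reactive. So are its variants with reserve levels, or with rate caps that depend on the history or on forecasts.

### 2.3 LLR and benefit

In a Markov model, the total loss of load rate and the total *benefit* of a policy $\pi$ are
$$\mathsf{LLR}^\pi=\limsup_{t\to\infty}\frac{\mathbb E[\ell^\pi(t)]}{t},\qquad G^\pi=\mathsf{LLR}^{sa}-\mathsf{LLR}^\pi,$$
where $sa$ denotes standalone operation. The individual quantities $\mathsf{LLR}_i^\pi$ and $G_i^\pi$ are defined in the same way from $\ell_i$.

Let $G^*$ be the supremum of $G^\pi$ over clairvoyant policies. A class of policies *guarantees* a fraction $f$ if, in every Markov model, it contains a policy with benefit at least $fG^*$. We will show that the best guarantee with horizon $\tau$ is
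$$\gamma=\min\left\{1,\frac{2c}{R+c}\Big(1+\frac{(R-c)\tau}{B}\Big)\right\}
=1-\frac{R-c}{R+c}\Big[1-\frac{2c\tau}{B}\Big]_+ .\tag{2}$$

## 3 A Sample Path Guarantee

This section establishes that $\gamma$ can be achieved.

**Theorem 1.** *For every $\tau\in[0,\infty)$ there is a deterministic policy $\sigma$ with horizon $\tau$, using no statistical information, such that for every input, every schedule for that input, and every $t\ge0$,*
$$\ell^{sa}(t)-\ell^\sigma(t)\ \ge\ \gamma\,\big(\ell^{sa}(t)-\ell(t)\big).\tag{3}$$
*In particular, $G^\sigma\ge\gamma G^*$ in every Markov model. If $\tau\ge B/(2c)$, then $\sigma$ minimizes the total lost load at all times simultaneously.*

The policy simulates two virtual copies of the system. One pushes energy towards Agent 2 as fast as the link allows, and the other pushes it towards Agent 1. As long as the copies differ, each may take back its earlier transfers faster than the link allows, in order to avoid losing load or spilling. This mimics a clairvoyant operator, who would not have made those transfers. We show that the copies lose no more than any schedule, and then find a path between them that needs little link capacity.

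Denote the battery levels of the two copies by $p=(p_1,p_2)$ and $q=(q_1,q_2)$, with $p(0)=q(0)=b(0)$. Their transfer rates are $u^+$ and $u^-$ respectively, with integrals $U^\pm(t)=\int_0^tu^\pm(s)\,ds$. Both copies use the same loss rates $\lambda_i^*$ and spill rates $\omega_i^*$, so that
$$w:=U^+-U^-=q_1-p_1=p_2-q_2 .$$
Define
$$
\begin{aligned}
\alpha&=\min\{\,c,\quad r_1\text{ if }p_1=0,\quad -r_2\text{ if }p_2=B_2\,\},\\
\beta&=\max\{-c,\quad r_1\text{ if }q_1=B_1,\quad -r_2\text{ if }q_2=0\,\},
\end{aligned}
$$
where a term is omitted when its condition fails. There are two modes.

- **Free mode** ($w>0$ or $\beta\le\alpha$). Set $u^+=\alpha$ and $u^-=\beta$, with no loss and no spill.
- **Forced mode** ($w=0$ and $\alpha<\beta$). Set $u^+=u^-=v$, where $v$ is the point of $[\alpha,\beta]$ nearest to $0$. The batteries follow the standalone rule with net rates $r_1-v$ and $r_2+v$.

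**Lemma 1.** *These rules define two relaxed schedules without using any forecast. They satisfy*
$$-R\le u^+\le c,\qquad -c\le u^-\le R,\qquad 0\le U^+-U^-\le B.\tag{4}$$

The verification is given in the appendix. Let $\ell^*$ be the total cumulative loss of either copy.

**Lemma 2.** *Every schedule satisfies $\ell(t)\ge\ell^*(t)$ for all $t\ge0$.*

*Proof.* Let $b$ denote the battery levels of the schedule. For $S\subseteq\{1,2\}$ define $\Phi_S$ by
$$\Phi_\emptyset=0,\quad \Phi_{\{1\}}=b_1-q_1,\quad \Phi_{\{2\}}=b_2-p_2,\quad \Phi_{\{1,2\}}=b_1+b_2-(p_1+p_2),$$
and recall that $p_1+p_2=q_1+q_2$. The function $\Phi=\max_S\Phi_S$ is nonnegative and absolutely continuous, and $\Phi(0)=0$. It therefore suffices to show that
$$\dot\Phi\le\lambda-\lambda^*\quad\text{almost everywhere}.\tag{5}$$
At almost every time, $\dot\Phi=\dot\Phi_S$ for every maximizing $S$, because $\Phi-\Phi_S$ has a minimum there. So we need only find one maximizer that satisfies (5).

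In free mode, $\lambda^*=0$, and both $\emptyset$ and $\{1,2\}$ satisfy (5). Suppose neither is a maximizer, and $\{1\}$ is. Then $\Phi_{\{1\}}>\Phi_\emptyset$ gives $q_1<B_1$, and $\Phi_{\{1\}}>\Phi_{\{1,2\}}$ gives $q_2>0$. Hence $u^-=\beta=-c$, and
$$\dot\Phi_{\{1\}}=-u-c+\lambda_1-\omega_1\le\lambda .$$
The case of $\{2\}$ is symmetric.

In forced mode, $p=q$, so $\Phi_S=\sum_{i\in S}(b_i-p_i)$. Some maximizer $S$ contains every $i$ with $p_i=0$ and no $i$ with $p_i=B_i$. All of the virtual loss, and none of the virtual spill, then occurs in $S$. This gives (5) if $S$ is $\emptyset$ or $\{1,2\}$. If $S=\{1\}$, then $q_1<B_1$ and $q_2>0$. Thus $\alpha<\beta=-c$, so $v=-c$ and
$$\dot\Phi_{\{1\}}=-u-c+\lambda_1-\omega_1-\lambda^*\le\lambda-\lambda^*.$$
Again, the case of $\{2\}$ is symmetric. ∎

By (4), the midpoint $(U^++U^-)/2$ moves at speed at most $(R+c)/2$. The next lemma shows how a forecast reduces the speed required.

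**Lemma 3.** *Let $C=c/\gamma$. There is a $C$-Lipschitz function $U$ with $U^-\le U\le U^+$, such that $U(t)$ is determined by the input on $[0,t+\tau]$.*

*Proof.* From (2),
$$c\le C\le\frac{R+c}{2},\qquad (R+c)B\le2C\big(B+(R-c)\tau\big).\tag{6}$$
Put $\theta=(R-C)/(R-c)\in[\frac12,1]$, so that $\theta c+(1-\theta)R=C$. Define
$$A=\theta U^++(1-\theta)U^-,\qquad Z=(1-\theta)U^++\theta U^-.$$
Both functions lie between $U^-$ and $U^+$. By (4) and (6),
$$\dot A\le C,\qquad \dot Z\ge-C,\qquad A-Z\le(2\theta-1)B=\frac{R+c-2C}{R-c}B\le2C\tau.\tag{7}$$
Now set
$$
\begin{aligned}
H(t)&=\max\Big\{A(t+\tau)-C\tau,\ \max_{t\le s\le t+\tau}\big[U^-(s)-C(s-t)\big]\Big\},\\
U(t)&=\max_{0\le t'\le t}\big[H(t')-C(t-t')\big].
\end{aligned}
$$
Then $U(t)$ uses only the permitted information, and $U\ge H\ge U^-$.

*Lipschitz bound.* We claim that
$$H(t)\le H(t')+C(t-t')\qquad(t'\le t).\tag{8}$$
For the term $A(t+\tau)-C\tau$, this follows from $\dot A\le C$. A term with $s\le t'+\tau$ also appears in $H(t')$, reduced by $C(t-t')$. For a term with $s>t'+\tau$, use
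$$U^-(s)\le A(s)\le A(t'+\tau)+C(s-t'-\tau).$$
This proves (8).

Let $t_1\le t_2$. The definition of $U$ gives $U(t_2)\ge U(t_1)-C(t_2-t_1)$. In the maximum defining $U(t_2)$, terms with $t'\le t_1$ are at most $U(t_1)$. By (8), the others are at most $H(t_1)+C(t_2-t_1)\le U(t_1)+C(t_2-t_1)$. So $U$ is $C$-Lipschitz.

*Upper bound.* Fix $t'\le t$. Every term of $H(t')-C(t-t')$ has the form
$$V(s)-C(s-t')-C(t-t'),$$
where $s\ge t'$, and either $V=U^-$, or $V=A$ and $s=t'+\tau$. Such a term is at most $V(s)-C|s-t|$. There are three cases.

- If $s\ge t$, it is at most $U^+(s)-C(s-t)\le U^+(t)$, since $u^+\le c\le C$.
- If $s<t$ and $V=U^-$, it is at most $U^-(t)$, since $u^-\ge-C$.
- If $s<t$ and $V=A$, it equals $A(s)-2C\tau-C(t-s)$. By (7), this is at most $Z(s)-C(t-s)\le Z(t)$.

In each case the term is at most $U^+(t)$. ∎

*Proof of Theorem 1.* The function $U$ of Lemma 3 has $U(0)=0$. Use the transfer rate $\dot U$ together with $\lambda_i^*$ and $\omega_i^*$. The resulting battery levels lie on the segment joining $p(t)$ and $q(t)$, so this is a relaxed schedule with transfer rate at most $C$ in magnitude.

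Let $\sigma$ be $\gamma$ times this relaxed schedule plus $1-\gamma$ times the standalone schedule. The constraints (1) are preserved by convex combinations, and the transfer rate of $\sigma$ is at most $\gamma C=c$ in magnitude. Thus $\sigma$ is a policy with horizon $\tau$, and
$$\ell^\sigma=\gamma\ell^*+(1-\gamma)\ell^{sa}.$$
Lemma 2 now gives (3). Taking expectations and long-run averages in $\ell^\sigma\le\gamma\ell+(1-\gamma)\ell^{sa}$ gives $G^\sigma\ge\gamma G^*$. ∎

Operationally, each agent places a fraction $\gamma$ of its battery and of its net generation under joint control, and runs the rest alone.

## 4 Limits of Sharing

We now construct Markov models showing that $\gamma$ cannot be improved and that reactive policies have no positive guarantee. We then turn to the division of the benefit.

### 4.1 Cyclic Markov models

Each example repeats independent copies of a *cycle*. A cycle consists of a bounded number of phases, each with constant rates and a nominal duration. A coin tossed at the end of a phase may determine what follows.

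Every cycle starts with a *preamble to $(a_1,a_2)$*, where $0\le a_i<B_i$. With $T_0=\max(B_1,B_2)/R$, its phases are:

1. $r=(R,R)$ for time $T_0$;
2. $r=(R,-R)$ or $(-R,R)$, according to a fair coin, for time $B/R$;
3. $r=(R,R)$ for time $T_0$;
4. the *drain*, with $r_i=-(B_i-a_i)/T_0$ for time $T_0$.

With nominal durations, standalone operation loses nothing in the preamble and ends it at $(a_1,a_2)$, whatever the starting charges. The preamble also supplies the four kinds of states assumed in [1, Section 2.1], so all our examples satisfy the hypotheses of that paper.

To obtain a Markov model, replace each phase of nominal duration $T$ by $N$ independent exponential stages of mean $T/N$. The state records the phase, the stage, and the coins tossed so far in the cycle. This chain is finite and irreducible, and we start it at the beginning of a cycle. The mean cycle length $m$ does not depend on $N$.

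For a given cycle, let $\Delta$ be the sum over its phases of the absolute difference between actual and nominal duration. Then $\mathbb E\Delta=O(N^{-1/2})$. Below, $o(1)$ refers to $N\to\infty$, uniformly over cycles and policies. We write $y(t)$ for the total load lost since the start of the cycle's drain.

Call a policy *simple* if it loses load only at an empty battery, spills only at a full one, sends nothing in the preamble, and does one of the following in each other phase:

- it sends nothing;
- it sends at rate $c$ from an agent with $r_i\ge c$;
- it sends at rate $c$ from an agent with $r_i=0$ until that agent's battery is empty.

The choice may depend only on the phase and on the coins of the cycle. Standalone operation is simple.

**Lemma 4.** *The following hold in a cyclic model.*

*(a) Let $\Lambda$ be a nonnegative linear combination of $\ell_1$ and $\ell_2$. If its expected increment in every cycle is at least (at most) $x$, then $\limsup_t\mathbb E[\Lambda(t)]/t$ is at least (at most) $x/m$.*

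*(b) Under a simple policy, each agent's expected loss in a cycle is within $o(1)$ of its value for nominal durations.*

*(c) Under any schedule, at the end of the drain or of a later phase of the cycle,*
$$b_1+b_2\le a_1+a_2+J+y+2R\Delta,$$
*where $J$ is the nominal integral of $r_1+r_2$ since the end of the drain. Inside a later phase, this holds with the larger of the values of $J$ at its two ends.*

*(d) Suppose a coin is tossed at the end of a pause (a phase with $r=0$) whose nominal duration exceeds $\tau$. With probability $1-o(1)$ the pause lasts longer than $\tau$. On this event, let $t_1$ be the time $\tau$ before its end. Under a policy with horizon $\tau$, and with all other randomness fixed, $b(t_1)$ and the losses up to $t_1$ do not depend on this coin.*

*Proof.* (a) Let $S_n$ be the end of the $n$th cycle. The function $\Lambda$ has a deterministic Lipschitz constant, and $\mathbb E|S_n-nm|=O(\sqrt n)$. Hence $\mathbb E\Lambda(nm)=\mathbb E\Lambda(S_n)+O(\sqrt n)$.

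(b) In each phase, the final charges and the losses are Lipschitz functions of the starting charges and the duration. Composing over the phases, the loss in a cycle is within $O(\Delta)$ of its nominal value. Because of the preamble, that value does not depend on the starting charges.

(c) When the drain starts, $b_1+b_2\le B_1+B_2$. Integrate $\dot b_1+\dot b_2\le r_1+r_2+\lambda$ and use $|r_1+r_2|\le2R$.

(d) The length of the pause converges in probability to its nominal value. The path of $X$ before $t_1+\tau$ does not depend on the coin, so neither does the schedule before $t_1$. Charges and cumulative losses are continuous in time. ∎

### 4.2 Policies with a finite forecast

**Theorem 2.** *Let $0\le\tau<B/(2c)$ and $\epsilon>0$. There is a Markov model with $\mathsf{LLR}^{sa}>0$ in which $G^*\ge(1-\epsilon)\mathsf{LLR}^{sa}$, while every policy $\pi$ with horizon $\tau$ has*
$$G^\pi\le(\gamma+\epsilon)\,\mathsf{LLR}^{sa}.$$

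Together with Theorem 1, this shows that the best guarantee is exactly $\gamma$, for all battery sizes. It also explains why we compare benefits: for $\tau<B/(2c)$, the ratio of the best achievable loss of load rate to the clairvoyant one is unbounded.

*Proof.* The cycle has three parts:

- a preamble to $(B/2,B/2)$;
- a pause of nominal duration $B/(2c)$, at whose end a fair coin selects an agent $\xi$;
- a burst with $r_\xi=-R$ and $r_{-\xi}=R$, of nominal duration $D=B/(R-c)$.

The nominal standalone loss is
$$\kappa=RD-\frac B2=\frac B2\cdot\frac{R+c}{R-c}.$$
A simple clairvoyant policy sends energy to Agent $\xi$ during both the pause and the burst. Nominally, Agent $\xi$ enters the burst with charge $B=(R-c)D$ and loses nothing.

Now consider any policy with horizon $\tau$, on the event in Lemma 4(d). Write $y=y(t_1)$. By Lemma 4(c),
$$b_1(t_1)+b_2(t_1)\le B+y+2R\Delta .$$
If the burst lasts for time $\tilde D$, then between $t_1$ and the end of the cycle Agent $\xi$ loses at least
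$$R\tilde D-b_\xi(t_1)-c(\tau+\tilde D)\ \ge\ B-c\tau-b_\xi(t_1)-R\Delta .$$
Averaging over $\xi$, the loss in the cycle is at least
$$y+B-c\tau-\frac{B+y}{2}-2R\Delta\ \ge\ \frac B2-c\tau-2R\Delta .$$
By (2), $B/2-c\tau=(1-\gamma)\kappa$.

The expected loss per cycle is therefore $\kappa+o(1)$ in standalone operation, $o(1)$ under the clairvoyant policy, and at least $(1-\gamma)\kappa-o(1)$ under every policy with horizon $\tau$. Apply Lemma 4(a) with $N$ large. ∎

### 4.3 Reactive policies

**Theorem 3.** *For every $c\in(0,R)$ and $\epsilon>0$, there is a Markov model with $\mathsf{LLR}_1^{sa},\mathsf{LLR}_2^{sa}>0$ in which:*

- *every reactive policy $\pi$, even a clairvoyant one, has $G^\pi\le\epsilon\,\mathsf{LLR}^{sa}$;*
- *some policy with horizon $0$ has $\mathsf{LLR}_i\le\epsilon\,\mathsf{LLR}_i^{sa}$ for both agents.*

One might expect reactive sharing to retain a fraction $\rho=c/R$ of the benefit, since it can cover that fraction of any deficit. However, an agent that lends energy may later run short and need it back. A reactive policy waits until that agent is empty, and then again covers only a fraction $\rho$. If the shortfall changes hands $k$ times, only a fraction $\rho^k$ of the saving survives.

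*Proof.* Let $h=B/3$. The cycle consists of a preamble to $(0,0)$ followed by $k$ rounds. In each round one agent is the supplier and the other is the consumer. A fair coin assigns the roles in the first round, and they alternate afterwards. A round has two phases:

- the supplier has net generation $c$, and the consumer $0$, for nominal time $h/c$;
- the consumer has net generation $-R$, and the supplier $0$, for nominal time $h/R$.

Nominally, standalone operation loses $h$ in the first round. It loses nothing afterwards, because each later consumer stored $h$ in the preceding round. So each agent's expected standalone loss per cycle is $h/2+o(1)$. The simple policy that forwards the supplier's surplus as it is generated needs no forecast, and has nominal loss zero.

Fix a reactive schedule and a cycle, and put $\eta=2R\Delta$. Let $y_j$ be the value of $y$ at the end of round $j$, with $y_0\ge0$ its value at the end of the drain. We claim that
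$$y_k\ge(1-\rho^k)(h-2\eta).\tag{9}$$
We may assume $2\eta<h$ and $y_k<h$, since otherwise (9) is immediate. By Lemma 4(c), throughout the rounds,
$$b_1+b_2\le h+y_k+\eta<B.$$
So neither battery is full, and an agent can import only while its battery is empty.

Consider the consumer in round $j$. By Lemma 4(c), it starts the round with charge at most $y_{j-1}+\eta$. Its charge cannot increase during the round, since $r_i+\lambda_i\le0$ and it imports nothing while its charge is positive. Suppose its deficit phase has length $T$, and its battery is nonempty for the first $T'$ time units of that phase. Its loss in the phase is then at least
$$
\begin{aligned}
[RT'-y_{j-1}-\eta]_++(R-c)(T-T')
&\ge(1-\rho)(RT-y_{j-1}-\eta)\\
&\ge(1-\rho)(h-2\eta-y_{j-1}).
\end{aligned}
$$
Hence $h-2\eta-y_j\le\rho\,(h-2\eta-y_{j-1})$, and (9) follows by iteration.

Every reactive policy thus has expected loss at least $(1-\rho^k)h-o(1)$ per cycle. Choose $k$ with $\rho^k<\epsilon/2$, take $N$ large, and apply Lemma 4(a) and (b). ∎

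In this model, no configuration of [1] removes more than an $\epsilon$ fraction of the total lost load, although both agents could be relieved of almost all of it.

### 4.4 Bargaining solutions

The agents in [1] cannot make side payments, so the division of the benefit matters. The egalitarian solution used there maximizes the smaller of the two benefits. Call a system *symmetric* if $B_1=B_2$, $b_1(0)=b_2(0)$, and the processes $(r_1,r_2)$ and $(r_2,r_1)$ have the same law.

**Corollary 1.** *In every symmetric Markov system, some policy $\bar\sigma$ with horizon $\tau$ satisfies*
$$\min_iG_i^{\bar\sigma}\ge\gamma\min_iG_i^\pi\qquad\text{for every clairvoyant }\pi.$$
*The constant $\gamma$ is best possible over symmetric systems. For reactive policies, the best constant is $0$.*

*Proof.* Let $\bar\sigma$ be the average of $\sigma$ and the same policy with the agents' labels exchanged. It satisfies (3) and gives the two agents equal expected losses. Any policy has $G_1^\pi+G_2^\pi\le G^\pi$. Therefore
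$$G_i^{\bar\sigma}=\tfrac12G^{\bar\sigma}\ge\tfrac12\gamma G^\pi\ge\gamma\min_jG_j^\pi.$$
With equal batteries and initial charges, the models in Theorems 2 and 3 are symmetric, and the simple policies in their proofs split the benefit equally. The inequality $\min_iG_i\le G/2$ then gives both tightness claims. ∎

Without symmetry, the policy $\sigma$ may harm one agent. This cannot be avoided by any finite-horizon policy with a positive guarantee.

**Theorem 4.** *For every finite $\tau\ge0$ and every $\epsilon>0$, there are a Markov model and a number $g>0$ with the following properties. Some clairvoyant policy has $G_1,G_2\ge g$. Every policy $\pi$ with horizon $\tau$ and $G_1^\pi\ge0$ has $G^\pi\le\epsilon g$.*

*Proof.* Let $h=B/3$, $\zeta\in(0,1)$ and $\delta=\zeta h/2$. After a preamble to $(0,0)$, use the following phases and nominal durations:

1. $r=(-c,c)$ for time $\delta/c$;
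2. $r=(c,0)$ for time $h/c$;
3. $r=(0,-c)$ for time $h/c$;
4. a pause for time $\tau+1$;
5. with probability $1-\zeta$, decided at the end of the pause, $r=(-c,0)$ for time $h/c$.

The nominal standalone losses of the two agents are $\delta$ and $h-\delta$. A simple clairvoyant policy sends energy to Agent 1 in phase 1, and to Agent 2 in phase 3 exactly when phase 5 will not occur. Its nominal expected losses are $0$ and $(1-\zeta)h$. Each agent therefore has benefit $(\delta+o(1))/m$.

Take any policy with horizon $\tau$, on the event in Lemma 4(d), and write $y=y(t_1)$. By Lemma 4(c), the total charge at $t_1$ is at most $y+2R\Delta$. If phase 5 occurs, Agent 1 consequently loses at least $h-y-3R\Delta$ in it.

Let $x_1$ and $x$ be the loss of Agent 1 and the total loss in the cycle, averaged over the last coin. Then both $x_1$ and $x-y$ are at least $(1-\zeta)(h-y-3R\Delta)$, so
$$\zeta x_1+(1-\zeta)x\ge(1-\zeta)(h-3R\Delta).$$
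The nominal standalone value of the left side is $\zeta\delta+(1-\zeta)h$. By Lemma 4(a) and (b),
$$\zeta G_1^\pi+(1-\zeta)G^\pi\le\frac{\zeta\delta+o(1)}{m}.$$
Choose $\zeta$ with $2\zeta/(1-\zeta)<\epsilon$, put $g=\delta/(2m)$, and take $N$ large. ∎

Thus the existence of mutually beneficial arrangements, shown in [1], cannot in general be strengthened to any fixed fraction of the clairvoyant mutual benefit.

## 5 Case study

We evaluate (2) for the parameters in [1]. The figures below come from the formula and involve no simulation.

The toy example of [1] has $B_1=B_2=10$ and $c=1.5$. Its three variants give the following guarantees.

| Peak rate $R$ | $\tau=0$ | $\tau=1$ | $\tau\ge10/3$ |
|---|---|---|---|
| $2$ | 85.7% | 90.0% | 100% |
| $2.15$ | 82.2% | 87.5% | 100% |
| $2.5$ | 75.0% | 82.5% | 100% |

With the equipment of the first row, the construction in Theorem 3 with $k=17$ and large $N$ holds every reactive policy below 1%. This is a statement about that input, and does not imply that reactive sharing performs poorly on the inputs simulated in [1].

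The wind and solar study in [1] uses 500 kWh batteries. With a 1 MW link, for instance, $B/(2c)$ is 15 minutes. An exact forecast of that length suffices to minimize the total lost load on every trace, whatever the peak net generation.

## 6 Concluding remarks

The formula (2) relies on the fact that, for two agents, the virtual states span a line segment. With more agents, the corresponding set has higher dimension, and both the best guarantee and the critical forecast horizon remain to be determined. Conversion losses and forecast errors are also outside our analysis.

Our examples use strongly dependent net generation processes with many states. It would be useful to know whether reactive sharing has a positive guarantee for independent agents, and whether a condition weaker than symmetry excludes the obstruction in Theorem 4.

## Appendix

*Proof of Lemma 1.* We construct the trajectories forward in time. The prescribed rates are held constant until the input jumps, $w$ falls to zero, or a battery level arrives at a boundary. This uses no forecast.

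*The state constraints hold.* In free mode, the choice $u^+=\alpha$ preserves $p_1\ge0$ and $p_2\le B_2$. The choice $u^-=\beta$ preserves $q_1\le B_1$ and $q_2\ge0$. If $w=0$ in this mode, then $\dot w=\alpha-\beta\ge0$, so $w$ stays nonnegative. Consequently,
$$0\le p_1\le q_1\le B_1,\qquad 0\le q_2\le p_2\le B_2,$$
which also gives $w\le B$. In forced mode, $p=q$ is preserved, and the standalone rule keeps the levels in range.

*The rate constraints hold.* In free mode, $\alpha\in[-R,c]$ and $\beta\in[-c,R]$. In forced mode, $v>0$ implies $v=\alpha\le c$, and $v<0$ implies $v=\beta\ge-c$. Hence $|v|\le c$. If $p_1=0$ in forced mode, then $v\le[\alpha]_+\le[r_1]_+$, so
$$\lambda_1^*=[v-r_1]_+\le[r_1]_- .$$
The bound on $\lambda_2^*$ is symmetric.

*The construction is consistent and extends to all times.* Consider an interval on which $r$ is constant. In both modes $u^+\ge\alpha$, so a boundary condition whose term attains the minimum defining $\alpha$ persists. For example, if $p_1=0$ and $\alpha=r_1$, then $r_1-u^+\le0$ and $p_1$ stays at zero. Hence $\alpha$ is nonincreasing on the interval, and changes only when a level arrives at a boundary. Likewise, $\beta$ is nondecreasing and changes only at such arrivals. The rates chosen at one event therefore obey the rules until the next event.

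Each of $\alpha$ and $\beta$ takes at most three values on the interval. Forced mode, once entered, lasts for the rest of the interval. While $\alpha$, $\beta$ and the mode are fixed, $w$ is affine, and each level moves linearly until it possibly stops at a boundary. There are thus finitely many events between consecutive jumps of the input, which completes the proof. ∎
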